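# TAIL PROBABILITIES AND CONFIDENCE BANDS FOR SMOOTHED ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Smoothing an isotonic regression with a log-concave kernel gives a monotone estimator that is asymptotically normal at a point. We determine when the normal theory extends to its maximal deviation and to its tails, in a smooth model with positive slope and for bandwidths with $nb^3\to\infty$, $nb^5=O(1)$. Suppose that the errors have bounded conditional moments of some order above three and that the kernel has autocorrelation $1-c|x|^\alpha(1+o(1))$. Then the Bickel–Rosenblatt band for the smoothed regression function never undercovers asymptotically, and it is asymptotically exact if and only if $nb^3/(\log n)^{3/\alpha}\to\infty$. Under an exponential moment condition we also give, for every log-concave kernel, a necessary and sufficient condition for the normal tail approximation to hold at levels up to $(nb)^{1/11}$.

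*Key words and phrases.* Isotonic regression, kernel smoothing, maximal deviation, moderate deviations.

**1. Introduction.** Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$, that $X$ has density $g$, and that $m(x)=E(Y|X=x)$ is nondecreasing. Let $m_n^*$ be the nondecreasing least-squares fit of Brunk (1958). Its values at the ordered design points are the slopes of the greatest convex minorant (GCM) of the cumulative sums of the responses. Mukerjee (1988) averaged $m_n^*$ with a log-concave kernel $k$ and a bandwidth $b=b_n$, obtaining a monotone estimator $m_n$. At a point of positive slope his Theorem 4.2 gives $m_n$ the normal limit of the ordinary kernel estimator, if $k$ is rectangular, $n(b/\log\log n)^3\to\infty$ and $nb^5\to0$.

Mammen (1991) treated other kernels and compared the two orders of smoothing and isotonizing through higher order stochastic expansions. Groeneboom and Jongbloed (2023) obtained asymptotic normality and pointwise bootstrap intervals for $b\asymp n^{-1/5}$. Lopuhaä and Musta (2019) proved central limit theorems for $L_p$-errors. For the maximal deviation, the limit laws of the two ingredients are known separately: see Bickel and Rosenblatt (1973) and Johnston (1982) for kernel estimators, and Durot, Kulikov and Lopuhaä (2012) for isotonic ones.

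The closest result we know for the maximal deviation of the hybrid is Lemma 4.2 of Durot and Lopuhaä (2014). For smooth compactly supported kernels, in a framework that includes fixed design regression, it bounds the uniform distance to the kernel estimator by $O_p(b^{-1}(n^{-1}\log n)^{2/3})$. This transfers the Bickel–Rosenblatt law when $nb^3/(\log n)^7\to\infty$. A bound of this kind cannot tell where the normal theory stops, or in which direction it then errs.

We answer both questions under the smoothness and bandwidth conditions (2.1) and (2.2).

(i) With conditional moments of order $p>3$ and a kernel satisfying (2.3), the classical band is asymptotically valid for all these bandwidths. For the rectangular kernel it is exact if and only if $nb^3\gg(\log n)^3$. For absolutely continuous kernels with $k'\in L_2$ it is exact if and only if $nb^3\gg(\log n)^{3/2}$, and we find the coverage throughout the transition (Theorem 4.2).

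(ii) With exponential moments, and for every log-concave kernel, we characterize the levels $z\le(nb)^{1/11}$ at which the normal tail has vanishing relative error. For the two kinds of kernel in (i) they are $z=o((nb^3)^{1/6})$ and $z=o((nb^3)^{1/3})$ (Theorem 4.1).

The proofs rest on the fact that the derivative of an isotonic regression with respect to the data is the operator of averaging over its level sets, which is familiar from Meyer and Woodroofe (2000). We combine it with the integration by parts of Nourdin and Peccati (2009), the interpolation of Nourdin, Peccati and Viens (2014), Gaussian isoperimetry and the method of Pickands (1969). A variance correction of the order of our $\rho$ below already occurs in Mammen's expansion.

**2. The estimator and its Brownian version.** Let $k$ be a log-concave density, so that it is bounded and unimodal with exponentially decreasing tails. Write $N=nb$, $\varepsilon_i=Y_i-m(X_i)$ and $v(x)=\operatorname{Var}(Y|X=x)$. The norm of $L_2(\mathbb R)$ is $\|\cdot\|$, the standard normal tail is $\bar\Phi$, and $c,C$ are positive constants that may change. Fix a compact interval $I$ of length $|I|>0$. We assume:

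(2.1) $m$ is nondecreasing and $v$ is bounded; $g$, $v$ and $m'$ are positive and Lipschitz on a neighborhood of $I$; and $m$ is bounded if $k$ has unbounded support.

(2.2) $nb^3\to\infty$ and $nb^5=O(1)$.

The estimator and the smoothed regression function are
$$m_n(x)=\frac{\sum_i k[(x-X_i)/b]\,m_n^*(X_i)}{\sum_i k[(x-X_i)/b]},\qquad \mu_n(x)=\frac{E\,k[(x-X)/b]\,m(X)}{E\,k[(x-X)/b]}.$$
The definition of $m_n$ where its denominator vanishes will not matter. Put
$$Z_n(x)=\Big[\frac{Ng(x)}{v(x)\|k\|^2}\Big]^{1/2}[m_n(x)-\mu_n(x)],\qquad \lambda_n(x)=b\Big[\frac{ng(x)m'(x)^2}{4v(x)}\Big]^{1/3}.$$

The autocorrelation $r(x)=\|k\|^{-2}\int k(y)k(y+x)\,dy$ is even and log-concave, hence nonincreasing in $|x|$. For bands we shall assume
$$1-r(x)\sim c_k|x|^\alpha\quad(x\to0),\qquad 0<c_k<\infty,\quad 1\le\alpha\le2.\tag{2.3}$$
Kernels with a jump have $\alpha=1$. The case $\alpha=2$ means that $k$ is absolutely continuous with $k'\in L_2$, and then $c_k=\|k'\|^2/(2\|k\|^2)$. It includes the normal, Laplace and Epanechnikov kernels.

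Let $B$ be two-sided Brownian motion, $G$ the GCM of $B(t)+t^2$, and $\zeta(t)=B(t)+t^2-G(t)$. Since $G$ is the supremum of the affine minorants,
$$\zeta(t)=\inf_\beta\sup_x[\psi_t(x)+\beta x],\qquad\psi_t(x)=B(t)-B(t+x)-x^2.\tag{2.4}$$
In particular $\zeta$ is stationary. For $\varphi$ of bounded variation, with $\varphi$ and $|d\varphi|$ having exponentially decreasing tails, let $B(\varphi)=\int\varphi\,dB$ and
$$T(\varphi)=\int\varphi(t)[G'(t)-2t]\,dt=B(\varphi)+\int\zeta\,d\varphi.$$
Given $\lambda\ge1$, define
$$f_x(t)=\frac{k(x-t/\lambda)}{\lambda^{1/2}\|k\|},\qquad\delta=1-r(1/\lambda),\qquad\rho=\frac{\gamma c_k}{\lambda^2}\quad(\text{when }\alpha=2),$$
where $\gamma=\int y^2\operatorname{Cov}(G'(0),G'(y))\,dy$. We show in Section 3 that $0<\gamma<\infty$. When $\lambda=\lambda_n(x)$ we write $\delta_n(x)$ and $\rho_n(x)$.

LEMMA 2.1. *Let $\psi$ be defined on a set of reals containing $0$, with $\psi(0)=0$ and $\psi(x)\le\Theta-cx^2$. Suppose that $\psi\ge-\Theta$ at some point $x\ge c\Theta^{1/2}$ and at some point $x\le-c\Theta^{1/2}$. There are $C_1,C_2$, depending only on $c$, such that*

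(a) *$\sup_x[\psi(x)+\beta x]\le\Theta$ implies $|\beta|\le C_1\Theta^{1/2}$;*

(b) *$|\beta|\le C_1\Theta^{1/2}$ and $\psi(x)+\beta x\ge0$ imply $|x|\le C_2\Theta^{1/2}$.*

*Thus $\inf_\beta\sup_x[\psi(x)+\beta x]$ is unchanged if $\beta$ is restricted as in* (a) *and any points with $|x|>C_2\Theta^{1/2}$ are discarded.*

PROOF. In (a) we have $-\Theta+c|\beta|\Theta^{1/2}\le\Theta$, and in (b) we have $cx^2\le\Theta+|\beta x|$. For the last statement compare with $\beta=0$ and with $x=0$. □

We quote the following coupling from Sakhanenko (1984, 1985).

THEOREM 2.2. *Let $e_1,\dots,e_n$ be independent with mean zero and variances $v_i$, and let $p>2$. They can be constructed with a Brownian motion $B_0$ so that*
$$\eta=\max_j\Big|\sum_{i\le j}e_i-B_0\Big(\sum_{i\le j}v_i\Big)\Big|$$
*satisfies $E\eta^p\le C_p\sum E|e_i|^p$. If $c_0E|e_i|^3e^{c_0|e_i|}\le v_i$ for all $i$, there is a construction with $Ee^{cc_0\eta}\le1+c_0(\sum v_i)^{1/2}$, where $c>0$ is absolute.*

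We apply this, given the design, to the errors in the order of the $X_i$. Then $B_0$, which we take two-sided, is independent of the design.

THEOREM 2.3. *Assume* (2.1) *and* (2.2). *Let $\log^2n\le K\le N^{2/11}$ and $h=(b+n^{-1/3}K^{1/3})\log^4n$. For each $a\in I$ there are a Brownian motion $B$ and an event of probability at least $1-n^Ce^{-K}$ on which, provided that $\eta\le n^{1/3}\log n$,*
$$\sup_{|x-a|\le h(1-1/\log n)}|Z_n(x)-T(f_{(x-a)/b})|\le C\eta N^{-1/2}+n^{-c}K^{-1/2}.$$
*Here $\lambda=\lambda_n(a)$, $n$ is large, and the constants do not depend on $a$. The Brownian motions of points at mutual distance at least $2h(1+1/\log n)$ can be taken independent.*

PROOF. Let $C_n(y)$, $V_n(y)$, $E_n(y)$ and $\zeta_n(y)$ be the sums over $X_i\le y$ of $1$, $v(X_i)$, $\varepsilon_i$ and $Y_i-m_n^*(X_i)$, respectively. We freely discard events of probability at most $n^Ce^{-K}$. Bernstein's inequality on a grid of mesh $1/n$ and monotonicity give, for all intervals $J$ in a neighborhood of $I$,
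$$\Big|\int_JdC_n-n\int_Jg\Big|+\Big|\int_JdV_n-n\int_Jgv\Big|\le C[(n|J|K)^{1/2}+K].\tag{2.5}$$
Put
$$\ell=b/\lambda,\qquad\sigma=[ng(a)v(a)\ell]^{1/2}=\tfrac12ng(a)m'(a)\ell^2\asymp n^{1/3},\qquad\bar V(y)=V_n(a)+n\int_a^ygv.$$
On (2.5) define
$$B(t)=\int_a^{a+\ell t}[n\ell g(y)v(y)]^{-1/2}\,dB_0(\bar V(y)),\qquad|t|\le h/\ell,$$
and continue $B$ with independent Brownian increments. Off (2.5) take a new independent Brownian motion. By (2.5), points separated as in the statement use disjoint stretches of $B_0$. This proves the assertion on independence.

For $y=a+\ell t$ with $|y-a|\le h$ we have $|V_n(y)-\bar V(y)|\le C(nhK)^{1/2}$ and $gv(y)=gv(a)[1+O(h)]$. The Gaussian maximal inequality therefore gives
$$|E_n(y)-E_n(a)-\sigma B(t)|\le C(\eta+d_n),\qquad d_n=(nh)^{1/4}K^{3/4}+(nh^3K)^{1/2}.\tag{2.6}$$
It also allows us to assume, for $|t|\le h/\ell$ and all $x$, that $\sigma|B(t)|\le C(nhK)^{1/2}$ and $|B(t+x)-B(t)|\le CK^{2/3}+x^2/2$, and that $|B(t)|\le n+|t|$ for all $t$. Hence $\psi_t$ satisfies Lemma 2.1 with $\Theta=CK^{2/3}$.

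Next, $\zeta_n(y)$ is the height of the cumulative sum diagram above its GCM. So $\zeta_n(y)/\sigma=\inf_\beta\sup_{y'}[\psi(x)+\beta x]$, where
$$x=\frac{C_n(y')-C_n(y)}{ng(a)\ell},\qquad\sigma\psi(x)=E_n(y)-E_n(y')-\int_y^{y'}[m-m(y)]\,dC_n.$$
By a union bound for $B_0$, every sum of $j$ consecutive errors is at most $2\eta+C(jK)^{1/2}$ in absolute value. Thus $|E_n(y)-E_n(y')|\le C\sigma[K^{2/3}+(|x|K)^{1/2}]$. By (2.5) and monotonicity, $|m-m(y)|\ge ci/n$ at the $i$th design point on either side of $y$ whenever $i\ge n\ell$. The integral is therefore at least $\sigma(cx^2-C)$. It is at most $C\sigma K^{2/3}$ when $|x|\le2K^{1/3}$. So $\psi$ also satisfies Lemma 2.1 with $\Theta=CK^{2/3}$.

Write $y'=y+\ell x'$. In this minimax and in (2.4) we may now restrict to $|\beta|\le CK^{1/3}$ and $|x'|\le C'K^{1/3}$. On that range (2.5) gives
$$\int_y^{y'}[m-m(y)]\,dC_n-\sigma\beta x=\sigma(x'^2-\beta x')+O(h\sigma K^{2/3}+K).$$
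The remainder is $O(d_n)$ because $nh^3\ge K$. With (2.6) we obtain
$$|\zeta_n(y)-\sigma\zeta(t)|\le C(\eta+d_n),\qquad|y-a|\le h-C'\ell K^{1/3}.\tag{2.7}$$

Now let $x$ be as in the statement and $k_i=k[(x-X_i)/b]$. Truncating $k$ at $\pm\log^2n$ changes all sums and integrals below by $O(n^Ce^{-c\log^2n})$. Integration by parts with (2.6) and (2.7) gives
$$\sum k_i[m_n^*(X_i)-m(X_i)]=[Ng(a)v(a)]^{1/2}\|k\|\,T(f_{(x-a)/b})+O(\eta+d_n),$$
and the first term on the right is $O((nhK)^{1/2})$. Integration by parts with (2.5) gives
$$\sum k_i=Ng(a)\Big[1+O\Big(h+\frac{(nhK)^{1/2}}N\Big)\Big],\qquad\sum k_i[m(X_i)-\mu_n(x)]=O(b(nhK)^{1/2}).$$
Up to powers of $\log n$ we have $nh\le NK^{1/3}$ and $nh^3\le nb^3+K$. In particular $nhK/N=O(d_n)$, and so $Z_n(x)-T(f_{(x-a)/b})=O((\eta+d_n)N^{-1/2})$. Again up to powers of $\log n$,
$$K^{1/2}d_nN^{-1/2}\le K^{4/3}N^{-1/4}+bK+K^{3/2}N^{-1/2}.$$
Since $b\le CN^{-1/4}$ and $K\le N^{2/11}$, this is $O(n^{-c})$. □

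**3. Tails of the Brownian version.** In this section $\lambda\to\infty$ and $u\to\infty$ along arbitrary sequences, and $f=f_0$. All arguments apply equally to $-f_x$. We shall show that several sequences of ratios $\mathcal R$ have the following properties.

(3.1)

- (a) $\limsup\mathcal R\le1$;
- (b) $\mathcal R\to1$ if $\delta u^2\to0$;
- (c) $\limsup\mathcal R<1$ if $\liminf\delta u^2>0$;
- (d) $\mathcal R\to0$ if $\delta u^2\to\infty$;
- (e) $\mathcal R=e^{-\rho u^2/2}+o(1)$ if $\alpha=2$.

Let $D$ be the Malliavin derivative, with domain $\mathbb D^{1,2}$. Call $U\in\mathbb D^{1,2}$ *$a$-Lipschitz* if $\|DU\|\le a$ a.s. Integrable suprema of countably many such variables are again $a$-Lipschitz. Let $P_s$ have density $\exp[sB(f)-s^2/2]$; under $P_s$, $B$ has drift density $sf$. Let $\tilde B=\theta B+(1-\theta^2)^{1/2}B^\sharp$, where $B^\sharp$ is a Brownian motion, $\theta$ is uniform on $(0,1)$, and $B,B^\sharp,\theta$ are independent. A tilde marks objects computed from $\tilde B$, and $\tilde E$ is expectation given $B$.

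Two groups of known facts will be used. For (a) below see Nourdin and Peccati (2009) or Nourdin and Viens (2009). Part (b) collects Gaussian concentration, the Cameron–Martin formula and the isoperimetric inequality of Borell (1975).

THEOREM 3.1. (a) *If $U,U'\in\mathbb D^{1,2}$, then $\operatorname{Cov}(U',U)=E\langle DU',\widetilde{DU}\rangle$.*

(b) *If $U$ is $1$-Lipschitz, then $Ee^{s(U-EU)}\le e^{s^2/2}$ and $\frac d{ds}E_sU=E_s\langle DU,f\rangle$. Moreover $U$ has the law of $W-\chi(W)$, where $W$ is standard normal and both $\chi(w)$ and $w-\chi(w)$ are nondecreasing.*

The process $\xi(x)=B(f_x)$ is stationary with correlation $r$. The next result is due to Pickands (1969); see Piterbarg (1996), Section D.

THEOREM 3.2. *Assume* (2.3) *and put $q=(c_ku^2)^{-1/\alpha}$. If $w/q\to A<\infty$, then*
$$P\Big\{\sup_{[0,w]}\xi>u\Big\}\Big/\bar\Phi(u)\qquad\text{and}\qquad E\sup_{[0,w]}e^{u\xi-u^2/2}$$
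*have a common finite limit $H(A)$. We have $H(0)=1$, and $H(A)/A\to H_\alpha=\inf_{A>0}H(A)/A>0$ as $A\to\infty$. For fixed $w>0$,*
$$P\Big\{\sup_{[0,w]}\xi>u\Big\}\sim w\Psi(u),\qquad\Psi(u)=H_\alpha(c_ku^2)^{1/\alpha}\bar\Phi(u).$$

We have $r\ge0$, and $r(x)\le r(1)<1$ for $|x|\ge1$. By Gaussian concentration, two exceedances of $|\xi|$ in $[0,u^C]$ that have opposite signs, or lie at distance at least $1$, occur with probability $O(e^{-(1+c)u^2/2})$. Bonferroni's inequality thus gives
$$P\Big\{\sup_{[0,w]}|\xi|>u\Big\}\sim2w\Psi(u),\qquad1\le w\le u^C.\tag{3.2}$$

Let $J_t$ be the component of $\{\zeta>0\}$ containing $t$, and let $\Pi\varphi(t)$ be the average of $\varphi$ over $J_t$.

LEMMA 3.3. *Almost surely $\{\zeta=0\}$ has Lebesgue measure zero and $\Pi$ is an orthogonal projection of $L_2(\mathbb R)$. Moreover $ET(\varphi)=0$ and $DT(\varphi)=\Pi\varphi$.*

PROOF. Fix $t$. The height of $B(t)+t^2$ above the chord over $[t-x,t+y]$ is
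$$\Gamma(x,y)=\frac{y\psi_t(-x)+x\psi_t(y)}{x+y}=B(e_{x,y})-xy,\qquad e_{x,y}=\frac{y1_{(t-x,t]}-x1_{(t,t+y]}}{x+y}.$$
Almost surely $\Gamma(x,x)>0$ for some small $x$, so $\zeta(t)=\sup\Gamma>0$. The components of $\{\zeta>0\}$ are bounded, since $G$ is affine on each and grows superlinearly. Fubini's theorem now gives the first assertion.

The upper limit of $\Gamma$ is at most $0$ as $(x,y)$ leaves the compact subsets of $(0,\infty)^2$, so the supremum is attained. A continuous Gaussian process on a $\sigma$-compact metric space with nondegenerate increments has a.s. at most one maximizer [Kim and Pollard (1990), Lemma 2.6]. The maximizer is thus given by $J_t=(t-x,t+y)$.

Take the maximum of $0$ and the values of $\Gamma$ on finite sets increasing to a dense set. These maxima tend to $\zeta(t)$ in mean square, being bounded by $\sup\psi_t$, and their maximizers converge. Their derivatives are $0$ or the corresponding $e_{x,y}$. Where $\Gamma>0$ we have $\|e_{x,y}\|^2\le x\wedge y\le\sup\{|z|:\psi_t(z)>0\}$, which is integrable. As $D$ is closed,
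$$D\zeta(t)=e_{x,y}=(1-\Pi)1_{(-\infty,t]}.$$
Since $\varphi=-\int1_{(-\infty,t]}\,d\varphi(t)$ a.e., we get $DT(\varphi)=\varphi-(1-\Pi)\varphi$. Finally $E\zeta(t)$ is constant and $\int d\varphi=0$. □

Given $B$ and $\tilde B$, let $t+V_t$ and $t+\tilde V_t$ be independent and uniform on $J_t$ and $\tilde J_t$. Define the random quadratic form
$$Q(\varphi)=\|\varphi\|^2-\tilde E\langle\Pi\varphi,\tilde\Pi\varphi\rangle=\tfrac12\int\tilde E[\varphi(t+V_t)-\varphi(t+\tilde V_t)]^2\,dt.\tag{3.3}$$
The second expression follows on expanding the square. From the first,
$$2Q(\varphi)\ge\|\varphi-\Pi\varphi\|^2+\tilde E\|\varphi-\tilde\Pi\varphi\|^2.\tag{3.4}$$
By Theorem 3.1(a) and stationarity,
$$\operatorname{Cov}(T(\varphi_1),T(\varphi_2))=\int\varphi_1(t)\,E\varphi_2(t+\tilde V_0-V_0)\,dt.$$
So the covariance function of $G'$ is a density of $\tilde V_0-V_0$, and $\gamma=E(V_0-\tilde V_0)^2>0$. Lemma 2.1 shows that $G'(0)$ and $|J_0|$ have all moments, so $\gamma<\infty$.

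Put $\Omega(\varphi)=\int|d\varphi|([t,t+1])^2\,dt$.

LEMMA 3.4. *Suppose that $\delta u^2$ is bounded. The following hold uniformly in $0\le s\le u$, for every $1\le p<\infty$.*

(a) *$\Omega(f)\le C\delta$ and $[E_sQ(\varphi)^p]^{1/p}\le C_p\Omega(\varphi)$.*

(b) *Given $\epsilon>0$ and $M\ge0$, there is $c>0$ such that $P_s\{\inf_{0\le x\le M/\lambda}Q(f_x)<c\delta\}\le\epsilon$.*

(c) *If $\alpha=2$, then $E_s|Q(f)/\rho-1|^p\to0$.*

PROOF. (a) The function $(1-r)^{1/2}$ is subadditive and nondecreasing on $[0,\infty)$, so $\delta\ge c\lambda^{-2}$. Take $k$ upper semicontinuous, with mode $y_0$. For almost all $y$, the variation of $k$ on $[y,y+1/\lambda]$ equals $|k(y+1/\lambda)-k(y)|$ unless the interval contains $y_0$. In that case it is larger by $2[k(y_0)-\max\{k(y),k(y+1/\lambda)\}]$. This is $O(1/\lambda)$, by concavity of $\log k$ on a side of $y_0$ into which the support extends. Hence $\Omega(f)\le4\delta+C\lambda^{-3}\le C\delta$.

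By the Cauchy–Schwarz inequality,
$$|d\varphi|([t,t+y])^2\le(1+y)\int_{t-1}^{t+y}|d\varphi|([z,z+1])^2\,dz.\tag{3.5}$$
In particular $s|f(t+x)-f(t)|\le C(1+|x|)^{1/2}$. Under $P_s$ the drift therefore changes $\psi_t(x)$ by a linear function plus $O((1+|x|)^{3/2})$. After the linear function is removed, Lemma 2.1 applies with a random $\Theta$ whose moments are bounded uniformly in $s$ and $t$. At the slope of $G$ on $J_t$, the supremum in (2.4) is attained at both endpoints of $J_t$, so $|J_t|\le C\Theta^{1/2}$. The same holds for $\tilde B$. Thus $R_t=1+|J_t|+|\tilde J_t|$ has uniformly bounded moments of all orders.

By (3.5), the square in (3.3) is at most
$$|d\varphi|([t-R_t,t+R_t])^2\le3\int R_t1\{|y|\le2R_t\}\,|d\varphi|([t+y,t+y+1])^2\,dy.\tag{3.6}$$
Minkowski's inequality proves (a). It also shows that the contribution of $\{R_t>M\}$ to the integral of (3.6) has $L_p(P_s)$ norm at most $C\Omega(\varphi)/M$.

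(b) Let $\mathcal A_t$ be the event that $\tilde B(y)+y^2$ lies strictly above its chord over $[t-1,t+2]$ for all $y\in[t,t+1]$. On $\mathcal A_t$, $\tilde\Pi f_x$ is constant on $[t,t+1]$. Let $p_t=\tilde E1_{\mathcal A_t}$, and let $w_x(t)$ be the variance of $f_x$ under the uniform law on $[t,t+1]$. By (3.4),
$$2Q(f_x)\ge\int p_tw_x(t)\,dt,\qquad\text{while}\qquad\int w_x=\int_0^1\!\!\int_0^1\Big[1-r\Big(\frac{y-y'}\lambda\Big)\Big]dy\,dy'\ge c_1\delta.$$
For $0\le x\le M/\lambda$ we have $w_x(t)\le w^*(t)=|df|([t-M,t+1])^2$, and $\int w^*\le C\delta$.

Restricting to $\theta\le1/2$ shows that $p_t$ is at least a fixed positive decreasing function of the maximal distance of $B$ from its chord over $[t-1,t+2]$. That distance is bounded in $P_s$-probability, uniformly in $s$ and $t$. So $P_s\{p_t<c_2\}\to0$ uniformly as $c_2\to0$. For small $c_2$, Markov's inequality gives $\int w^*1\{p_t<c_2\}\,dt\le c_1\delta/2$ with probability at least $1-\epsilon$. On this event $Q(f_x)\ge c_1c_2\delta/4$ for all the $x$ in question.

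(c) Here $\delta\asymp\|f'\|^2\asymp\lambda^{-2}$ and $\rho=\gamma\|f'\|^2/2$. Define $V_t^M$ and $\tilde V_t^M$ as before, but from the GCMs over $[t-M,t+M]$. The components containing $t$ are unchanged when $R_t\le M$. By (3.6), substituting these variables in (3.3) changes $Q(f)$ by $O(\delta/M)$ in $L_p(P_s)$. By continuity of translation of $k'$ in $L_2$, the resulting expression is, for fixed $M$,
$$\int f'(t)^2U_t\,dt+o(\delta),\qquad U_t=\tfrac12\tilde E(V_t^M-\tilde V_t^M)^2\le2M^2.$$

The variable $U_t$ depends only on the increments of $B$ on $[t-M,t+M]$, and it is unchanged when a linear function is added to $B$. Also $\sup_t\int_{t-2M}^{t+2M}f'^2=o(\delta)$. It follows first that $s^2\int_{t-M}^{t+M}[f-f(t)]^2\to0$, so $E_sU_t\to EU_0$ uniformly by the Cameron–Martin formula. It follows second that $\int f'^2U_t\,dt$ has variance $o(\delta^2)$, since $U_t$ and $U_{t'}$ are independent for $|t-t'|>2M$. As $M\to\infty$, $EU_0\to\gamma/2$. Hence $Q(f)/\rho\to1$ in probability, and (a) gives convergence of moments. □

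LEMMA 3.5. *Suppose either that $w=A=0$, or that* (2.3) *holds and $w/q$ tends to an integer $A\ge0$. Let*
$$S=\sup_{0\le x\le w}T(f_x),\qquad L(u)=Ee^{uS-u^2/2}.$$
*If $\delta u^2$ is bounded, then $L(u)/H(A)$ satisfies* (3.1) *and is bounded away from $0$. The upper limit in* (3.1)(c) *is at most $1-c$, with $c$ independent of $A$.*

PROOF. Let $\xi'$ be an independent copy of $\xi$, and put $Z^t(x)=t^{1/2}T(f_x)+(1-t)^{1/2}\xi'(x)$ for $0\le t\le1$. For points $x_1,\dots,x_J\in[0,w]$ and $\beta\ge1$, let
$$F(z)=e^{-u^2/2}\Big(\sum_je^{\beta uz_j}\Big)^{1/\beta},\qquad\pi_j=\frac{e^{\beta uz_j}}{\sum_le^{\beta uz_l}}.$$
Then $\partial_j\partial_lF=u^2F[\pi_j\pi_l+\beta(\pi_j1_{j=l}-\pi_j\pi_l)]$. Evaluate these at $z_j=Z^t(x_j)$, and put $y(t)=EF$ and $\bar f=\sum\pi_jf_{x_j}$. Theorem 3.1(a) and Lemma 3.3 give
$$y'(t)=-\tfrac12u^2E[F\mathcal Q],\qquad\mathcal Q=Q(\bar f)+\beta\sum_j\pi_jQ(f_{x_j}-\bar f)\ge\sum_j\pi_jQ(f_{x_j})\ge0.\tag{3.7}$$
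Let $\beta\to\infty$ and let the points become dense. This gives $L(u)\le E\sup_{[0,w]}e^{u\xi-u^2/2}$, which proves (3.1)(a).

We next establish uniform integrability. Put $e=f_x-f$ and $\varphi=f_x-\Pi f_x$. Since $\langle f_x,e\rangle=\|e\|^2/2$ and $\langle f_x,\varphi\rangle=\|\varphi\|^2$,
$$\|\tfrac32\Pi f_x-\tfrac12f\|^2=1+\tfrac34\|e\|^2-\tfrac34\|\varphi\|^2-\tfrac32\langle e,\varphi\rangle\le1+\tfrac32\|e\|^2.$$
The same bound holds with the identity in place of $\Pi$, and $\|e\|\le C/u$. Let $W^t=t^{1/2}B(f)+(1-t)^{1/2}\xi'(0)$. The increments of $Z^t$ are centered and sub-Gaussian for the metric $\|f_x-f_{x'}\|\le C|x-x'|^{\alpha/2}$. With Dudley's entropy bound we conclude that
$$\tfrac32\sup_{[0,w]}Z^t-\tfrac12W^t\ \text{ is }(1+Cu^{-2})\text{-Lipschitz and has mean at most }C/u.\tag{3.8}$$
Let $P^t$ have density $\exp(uW^t-u^2/2)$, and let $\Lambda=\exp[u(\sup Z^t-W^t)]$. Under $P^t$ the law of $B$ is $P_s$ with $s=t^{1/2}u$. By (3.8) and Theorem 3.1(b), $E^t\Lambda^{3/2}\le C$. Hölder's inequality now gives, for every functional $U\ge0$ of $B$,
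$$E[FU]\le J^{1/\beta}E^t[\Lambda U]\le CJ^{1/\beta}(E_sU^3)^{1/3}.\tag{3.9}$$

We also need to pass from finite sets to $[0,w]$. The variable $uT(f_x-f_{x'})$ is $u\|f_x-f_{x'}\|$-Lipschitz, and its $P_u$-mean is
$$u^2\langle f_x-f_{x'},f\rangle-u\int_0^uE_s\langle f_x-f_{x'},f-\Pi f\rangle\,ds.$$
Both terms are $O(u\|f_x-f_{x'}\|)$. For the first use $2\langle f_x-f_{x'},f\rangle=\|f_{x'}-f\|^2-\|f_x-f\|^2$, and for the second use (3.4) and Lemma 3.4(a). Every $L_p(P_u)$ norm of this variable is thus $O((|x-x'|/q)^{\alpha/2})$. By Kolmogorov's criterion and the bound on $\Lambda$, replacing $[0,w]$ by a grid of mesh $\epsilon q$ changes $L(u)$ by an amount that tends to $0$ with $\epsilon$, uniformly along the sequence. The same is true for $\xi$.

For (3.1)(b) let $\kappa=0$. For (3.1)(e) pass to a subsequence on which $\rho u^2\to\kappa$. Lemma 3.4 gives $u^2Q(f)\to\kappa$ and $u^2Q(f_{x_j}-f)\to0$ in $L_3(P_s)$; in case (e) we use $\Omega(f_{x_j}-f)\le\|f_{x_j}'-f'\|^2=o(\lambda^{-2})$. As $Q^{1/2}$ is a seminorm, (3.7) and (3.9) yield $y'(t)=-\kappa y(t)/2+o(1)$, uniformly in $t$, for fixed $J$ and $\beta$. So $y(1)=e^{-\kappa/2}y(0)+o(1)$. Let $\beta\to\infty$ and then refine the grid.

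For (3.1)(c), split $[0,w]$ into $A'=\max(A,1)$ equal cells. Each has length at most $2q=O(1/\lambda)$, or length $0$ if $w=0$. Call a cell bad if $\inf Q(f_x)<c\delta$ on it, with $c$ from Lemma 3.4(b). Let $F_i$ be defined as $F$ from the points of the $i$th cell. Then $F\sum_{j\in\text{cell }i}\pi_j\le F_i$. Take $\beta$ so large that $J^{1/\beta}\le2$. By stationarity, (3.9) applies to each cell with a constant independent of $A$. Hence
$$E[F\mathcal Q]\ge c\delta\Big(y(t)-\sum_iE[F_i;\ i\text{ bad}]\Big)\ge c\delta\,[y(t)-CA'\epsilon^{1/3}].$$
Since $H(A)\ge A'\min(1,H_\alpha)$, we can choose $\epsilon$ independently of $A$ so that $CA'\epsilon^{1/3}\le H(A)/2$. Then (3.7) gives
$$y(1)-H(A)/2\le e^{-c\delta u^2/2}[y(0)-H(A)/2].$$
Letting $\beta\to\infty$ and refining the grid proves (c), with a gap independent of $A$.

Finally, by Jensen's inequality,
$$L(u)\ge E_ue^{u[T(f)-B(f)]}\ge\exp\Big(-u\int_0^uE_s\|f-\Pi f\|^2ds\Big)\ge e^{-C\delta u^2}.\qquad\square$$

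Isoperimetry converts these statements into statements about tails.

LEMMA 3.6. *Let $S$ run through a sequence of $1$-Lipschitz variables, and put $L(s)=Ee^{sS-s^2/2}$ and $s_\pm=u\pm u^{1/2}$. If $L\le C$ on $[s_-,s_+]$, then*
$$L(s_+)-o(1)\le P\{S>u\}/\bar\Phi(u)\le L(s_-)+o(1).$$

PROOF. Represent $S$ as $W-\chi(W)$, so that $L(s)=Ee^{-s\chi(s+W)}$. We argue along subsequences. By monotonicity, $L(s_-)\ge(1-o(1))e^{-s_-\chi(u-1)}$. If $\lim L(s_-)<e^a$, then eventually $\chi\ge-a/u$ on $[u-1,\infty)$. So $S>u$ forces $W>u-a/u$, an event of probability $(e^a+o(1))\bar\Phi(u)$. This is the upper bound.

The same argument shows that $S\le u+2$ on $\{W\le u+1\}$. That event therefore contributes at most $e^{u+2}Ee^{(s_+-1)S-s_+^2/2}=O(e^{-\sqrt u})$ to $L(s_+)$. Hence $L(s_+)\le e^{-s_+\chi(u+1)}+o(1)$. If $\lim L(s_+)>e^a$, then eventually $\chi(u-a/u)<-a/u$, and $W\ge u-a/u$ forces $S>u$. □

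THEOREM 3.7. (i) *For every log-concave $k$, the ratio $P\{\pm T(f)>u\}/\bar\Phi(u)$ satisfies* (3.1). *It is bounded away from $0$ if $\delta u^2$ is bounded.*

(ii) *If* (2.3) *holds and $1\le w\le u^C$, then $P\{\sup_{0\le x\le w}|T(f_x)|>u\}/[2w\Psi(u)]$ satisfies* (3.1).

PROOF. Let $S$ be as in Lemma 3.5. We claim that $P\{S>u\}/[H(A)\bar\Phi(u)]$ satisfies (3.1). Pass to a subsequence on which $\delta u^2$ converges in $[0,\infty]$. If the limit is finite, apply Lemma 3.5 at levels $s\sim u$, and then Lemma 3.6.

If the limit is infinite, put $z=\delta^{-1/2}$, so that $z\to\infty$ and $u/z\to\infty$. At level $z$ the interval defining $S$ has $A=0$. The finite case gives $P\{S>z\}\le(1-c)\bar\Phi(z)\le\bar\Phi(z+c'/z)$. By the monotonicity of $\chi$,
$$P\{S>u\}\le\bar\Phi(u+c'/z)\le e^{-c'u/z}\bar\Phi(u)=o(\bar\Phi(u)).$$
This proves the claim, and with it (i).

For (ii), cover $[0,w]$ by cells of length $Aq$, sum over cells and signs, and let $A\to\infty$. This gives all the upper bounds in (3.1). It remains to prove the lower bounds in (b) and (e). We may assume that $\delta u^2$ is bounded and that the asserted limit is $e^{-\kappa/2}$.

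For a cell $[0,q]$ and fixed $M>0$, we have eventually
$$P\{S>u,\ \xi(0)\le u-M/u\}\le P\{\tfrac32S-\tfrac12\xi(0)>u+M/(2u)\}\le Ce^{-M/2}\bar\Phi(u).\tag{3.10}$$
For the last step, divide the variable in (3.8), with $t=1$, by its Lipschitz constant and apply Lemma 3.6.

Consider the cells of length $Aq$ inside $[0,w]$. Let $\nu'$ count the pairs (cell, sign) for which $\pm\xi$ exceeds $u-M/u$ on the cell. Let $\nu\le\nu'$ count those for which $\pm T(f_x)$ also exceeds $u$ there. Then
$$P\{\nu\ge1\}=E\nu-E(\nu-1)^+\ge E\nu-E\nu'+P\{\nu'\ge1\}.$$
Divide by $2w\Psi(u)$. By the claim, (3.10), Theorem 3.2 and (3.2), the lower limit is at least
$$e^{-\kappa/2}\frac{H(A)}{AH_\alpha}-Ce^{-M/2}-e^M\Big[\frac{H(A)}{AH_\alpha}-1\Big].$$
Let $A\to\infty$ and then $M\to\infty$. □

**4. Normal tails and confidence bands.** The two theorems of this section are the main results. The first concerns a single point.

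THEOREM 4.1. *Let $k$ be any log-concave density. Assume* (2.1), (2.2) *and, for some $c_0>0$,*
$$c_0E(|\varepsilon_1|^3e^{c_0|\varepsilon_1|}\mid X_1)\le v(X_1)\quad\text{a.s.}\tag{4.1}$$
*Let $x_0\in I$ and $0\le z_n\le(nb)^{1/11}$. For either sign put $\mathcal R_n=P\{\pm Z_n(x_0)>z_n\}/\bar\Phi(z_n)$. Then $\limsup\mathcal R_n\le1$, and*
$$\mathcal R_n\to1\iff\delta_n(x_0)z_n^2\to0,\qquad\qquad\mathcal R_n\to0\iff\delta_n(x_0)z_n^2\to\infty.$$
*If* (2.3) *holds with $\alpha=2$, then $\mathcal R_n=\exp[-\rho_n(x_0)z_n^2/2]+o(1)$.*

Condition (4.1) holds if $v$ is bounded away from $0$ and the errors have a bounded conditional exponential moment.

PROOF. Take $K=N^{2/11}$. By Theorem 2.2, $\eta\le CK$ with probability at least $1-n^Ce^{-K}$. Theorem 2.3 then gives $|Z_n(x_0)-T(f)|\le\epsilon_n$ for a deterministic $\epsilon_n=o(K^{-1/2})$, except with probability $O(n^Ce^{-K})=o(\bar\Phi(z_n))$. Also $\bar\Phi(z_n\pm\epsilon_n)\sim\bar\Phi(z_n)$.

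Along subsequences with $z_n\to\infty$, all assertions follow from Theorem 3.7(i) at the levels $z_n\pm\epsilon_n$. Along bounded subsequences $\mathcal R_n\to1$, because $B(f)$ is standard normal and Poincaré's inequality gives
$$E[T(f)-B(f)]^2\le E\|f-\Pi f\|^2\le C\delta\to0.\qquad\square$$

Now fix $\tau>0$ and choose the classical critical values, that is, any $u_n\to\infty$ with
$$2|I|b^{-1}\Psi(u_n)\to\tau.\tag{4.2}$$
Then $u_n^2\sim2\log(1/b)$. The band $m_n\pm u_n\|k\|[v/(nbg)]^{1/2}$ has nominal level $e^{-\tau}$, and it covers $\mu_n$ on $I$ with probability
$$\mathcal C_n=P\Big\{\sup_{x\in I}|Z_n(x)|\le u_n\Big\}.$$

THEOREM 4.2. *Assume* (2.1)–(2.3), (4.2) *and $\sup_xE(|\varepsilon_1|^p\mid X_1=x)<\infty$ for some $p>3$. Then:*

(i) *$\liminf\mathcal C_n\ge e^{-\tau}$.*

(ii) *$\mathcal C_n\to e^{-\tau}$ if and only if $nb^3/(\log n)^{3/\alpha}\to\infty$.*

(iii) *$\mathcal C_n\to1$ if $nb^3/(\log n)^{3/\alpha}\to0$.*

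(iv) *If $\alpha=2$, then*
$$\mathcal C_n=\exp\Big\{-\frac\tau{|I|}\int_Ib^{\rho_n(x)}\,dx\Big\}+o(1),\qquad\rho_n(x)=\frac{\gamma\|k'\|^2}{2\|k\|^2}\Big[\frac{4v(x)}{nb^3g(x)m'(x)^2}\Big]^{2/3}.$$

PROOF. Take $K=\log^2n$ in Theorem 2.3. By Theorem 2.2, $\eta=O_p(n^{1/p})$, while $N^{1/2}\ge n^{1/3}$ for large $n$. So, with probability tending to $1$, the approximation holds with error at most $n^{-c}$ simultaneously at any given set of at most $n$ centers. The levels $u_n\pm n^{-c}$ also satisfy (4.2).

Choose centers $a_i$ with spacing $2h(1+1/\log n)$, as many as possible subject to the intervals $|x-a_i|\le h(1-1/\log n)$ lying in $I$. In units of $b$ these intervals have a common length $w$, with $1\le w\le\log^5n$. Theorem 3.7 holds for arbitrary sequences, and hence uniformly over the values $\lambda=\lambda_n(a)$, $a\in I$.

The rest of $I$ is a union of $O(1/h)$ intervals of length at most $h$, with total length $o(1)$. Apply Theorem 2.3 at their midpoints, and then (3.1)(a). The probability that $|Z_n|$ exceeds $u_n$ on this set is at most $C\Psi(u_n)[o(1/b)+1/h]+o(1)=o(1)$.

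The Brownian motions at the $a_i$ are independent. Up to $o(1)$, $\mathcal C_n$ therefore lies between the values at $u=u_n\pm n^{-c}$ of
$$\prod_i[1-2w\Psi(u)\mathcal R_i]=\exp(-\tau\bar{\mathcal R})+o(1).$$
Here $\mathcal R_i$ is the ratio of Theorem 3.7(ii) for $\lambda=\lambda_n(a_i)$, and $\bar{\mathcal R}$ is the average of the $\mathcal R_i$. Uniformly in $i$,
$$\delta_n(a_i)u^2\asymp(nb^3)^{-\alpha/3}\log n.$$
Thus (i), the sufficiency in (ii), and (iii) follow from (3.1)(a), (b) and (d). If the condition in (ii) fails, (3.1)(c) gives $\bar{\mathcal R}\le1-c$ along a subsequence, so $\limsup\mathcal C_n>e^{-\tau}$.

For (iv), (3.1)(e) gives $\mathcal R_i=\exp[-\rho_n(a_i)u^2/2]+o(1)$. This equals $b^{\rho_n(x)}+o(1)$ uniformly for $|x-a_i|\le2h$, since the ratio of the exponents tends to $1$. Averaging over $i$ completes the proof. □

REMARK 4.3. If $\int yk(y)\,dy=0$, then $\mu_n-m=O(b^2)$ uniformly on $I$. In that case $m$ may replace $\mu_n$ in Theorem 4.2 when $nb^5\log n\to0$, and in Theorem 4.1 when $nb^5(1+z_n^2)\to0$. The ratio $v/g$ in the band may be replaced by any estimate with uniform relative error $o_p(1/\log n)$, since this moves the level by $o_p(1/u_n)$.

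REMARK 4.4. The moment conditions above are stronger than the third moment in Mukerjee's theorem. For the pointwise limit alone, bounded conditional third moments suffice. They give $\eta=O_p(n^{1/3})=o_p(N^{1/2})$, so $Z_n(x_0)\to_dN(0,1)$ for every log-concave kernel under (2.1) and (2.2).

REMARK 4.5. The exponent $1/11$ comes from Theorem 2.3 and is not claimed to be best. For kernels with a jump, the transition at $z\asymp(nb^3)^{1/6}=O(N^{1/12})$ lies inside the range of Theorem 4.1 for all bandwidths in (2.2). For $\alpha=2$, the transition at $z\asymp(nb^3)^{1/3}$ lies inside it when $b=o(n^{-4/15})$. When $\alpha<2$ and $nb^3\asymp(\log n)^{3/\alpha}$, Theorem 4.2 shows that the band is strictly conservative, but we have not identified its limiting coverage.
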